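\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\Ave}{Ave}
\newcommand{\LS}{\hat\beta^{LS}}
\begin{document}
\title{A threshold for simultaneous reduction of bias and mean square error in multiple regression with normal measurement error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns estimation of the slope vector in a normal linear regression model with $n$ units and $k$ fixed independent variables, which are measured repeatedly with independent normal errors of common unknown variance.
We ask whether the norm of the bias and the total mean square error of the least squares estimator can both be reduced at every parameter value.
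An explicit estimator achieves this whenever $k\ge2$ and $n\ge k+3$.
When $n$ and $k$ grow proportionally and the eigenvalues of the noncentrality matrix $\Lambda$ are of order $k$, the size of the possible reduction has a sharp threshold at $\tr\Lambda^{-1}=1$.
Above the threshold, both criteria are reduced by a constant factor, uniformly in the slope, by estimators that retain exact finite-sample dominance over the whole parameter space.
Below it, on average over the orientation of the design, any estimator that dominates in both criteria is exponentially close to least squares at zero slope, and at every slope if it is linear in the dependent variable.
For a design with independent and identically distributed normal entries, the threshold is the point where the reliability ratio equals $k/n$.

\medskip\noindent
{\it AMS 2020 subject classifications:} Primary 62F10, 62C15; secondary 62J07, 60B20.

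\smallskip\noindent
{\it Key words and phrases:} Attenuation, errors-in-variables model, functional relationship, high dimension, noncentral Wishart distribution, ridge estimator, statistical decision theory.
\end{abstract}

\section{Introduction}

Measurement errors in independent variables attenuate the least squares (LS) estimator of a regression slope.
Accounts of this bias and of its correction are found in Anderson (1984) and Fuller (1987), and the multivariate model is studied in Gleser (1981).
Further corrections, based on expansions or on shrinkage estimates of the latent variables, are due to Stefanski (1985), Whittemore (1989) and Guo and Ghosh (2012).
Such corrections enlarge the LS estimator, and the smaller bias is usually paid for by a larger variance.

The exact comparisons known to us treat the bias and the mean square error (MSE) separately.
For one independent variable, Tsukuma (2018) gave estimators with uniformly smaller bias than the LS estimator and, following Kubokawa and Robert (1994), other estimators with uniformly smaller MSE.
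The former expand the LS estimator and the latter shrink it.
Remark (iii) in Section 6 of that paper leaves open whether both criteria can be reduced together in finite samples.
In the related instrumental variables model with one endogenous regressor, Spiess (2017) improved the bias of two-stage least squares, and Andrews and Mikusheva (2026) improved its MSE, with gains that they found negligible for many instruments.
Dang, Patil and Rinaldo (2027) considered spectral estimators for many mismeasured variables, with the different aim of optimal prediction rates.

We take up Tsukuma's question for $k\ge2$ independent variables.
For $i=1,\ldots,n$ and $j=1,\ldots,r$, where $r\ge2$, let
\begin{equation}\label{model0}
Y_i=\alpha_0+\beta^\top\gamma_i+\delta_i,\qquad X_{ij}=\gamma_i+\varepsilon_{ij}.
\end{equation}
The $\gamma_i\in\mathbb R^k$ are unknown fixed vectors.
The errors $\delta_i\sim N(0,\tau^2)$ and $\varepsilon_{ij}\sim N_k(0,\sigma_x^2I_k)$ are independent, and both variances are unknown.
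The bias is measured by its Euclidean norm and the MSE is summed over coordinates.
The noncentrality matrix
$$
\Lambda=\frac r{\sigma_x^2}\sum_{i=1}^n(\gamma_i-\bar\gamma)(\gamma_i-\bar\gamma)^\top
$$
is assumed to be positive definite.

We first show that, for $k\ge2$ and $n\ge k+3$, an explicit estimator reduces both the bias and the MSE at all parameter values (Theorem \ref{thm:exact}).
Its gain is minute, and our main concern is whether the gain can be substantial.
The answer is given for $n/k$ tending to a limit in $(1,\infty)$ and for eigenvalues of $\Lambda$ of order $k$.
If $\tr\Lambda^{-1}$ stays above one, both criteria can be multiplied by a constant less than one, uniformly in $\beta$ and $\tau$, without giving up exact dominance at any other parameter value (Theorem \ref{thm:above}).
If it stays below one, then on average over the orientation of the design, every estimator that dominates in both criteria is exponentially close to the LS estimator at $\beta=0$.
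For estimators linear in the $Y_i$, this holds at every $\beta$ (Theorem \ref{thm:below}).

Section \ref{sec:can} puts the problem in canonical form and collects some lemmas.
Section \ref{sec:exact} gives the finite-sample improvement.
Sections \ref{sec:above} and \ref{sec:below} deal with the two sides of the threshold, and Section \ref{sec:remarks} comments on the scope of the results.

\section{Canonical form of the estimation problem}\label{sec:can}
\subsection{Reparametrized model}

Put $p=n-1$, $m=nk(r-1)$ and $\sigma^2=\sigma_x^2/r$.
Apply a $p\times n$ matrix with orthonormal rows orthogonal to $1_n$ to the $Y_i$, to the unit means $\bar X_i$ and to the $\gamma_i$, and call the results $Z$, $U$ and $\Xi$.
With $S=r^{-1}\sum_{i,j}\|X_{ij}-\bar X_i\|^2$, we obtain independent statistics
\begin{equation}\label{model}
Z\sim N_p(\Xi\beta,\tau^2I_p),\qquad U\sim N_{p\times k}(\Xi,\sigma^2I_p\otimes I_k),\qquad S\sim\sigma^2\chi^2_m,
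\end{equation}
and $\Lambda=\Xi^\top\Xi/\sigma^2$.
Write $W=U^\top U$ and $U^+=W^{-1}U^\top$, so that $\LS=U^+Z$.
We assume throughout that $k\ge2$ and $p\ge k+2$, and we note that $m\ge pk$.
The eigenvalues of $\Lambda$ are $\lambda_1,\ldots,\lambda_k$, and
$$
q=p-k+1,\qquad \ell=p+\tr\Lambda .
$$
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

Let $\Bias(\hat\beta)=E[\hat\beta]-\beta$ and $\MSE(\hat\beta)=E\|\hat\beta-\beta\|^2$.
We call $\hat\beta$ a {\it simultaneous improvement} if, at all parameter values,
$$
\|\Bias(\hat\beta)\|\le\|\Bias(\LS)\|,\qquad \MSE(\hat\beta)\le\MSE(\LS).
$$
It is {\it strict} if the second inequality is always strict and the first is strict for $\beta\ne0$.

Asymptotic statements refer to a fixed sequence $p=p(k)$ with
\begin{equation}\label{regime}
k\to\infty,\qquad (p-k)/k\to\varpi\in(0,\infty).
\end{equation}
For $K>1$, let $\mathcal L_K^+$ be the set of $\Lambda$ with $k/K\le\lambda_i\le Kk$ for all $i$ and $\tr\Lambda^{-1}\ge1+1/K$.
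Define $\mathcal L_K^-$ in the same way, with $\tr\Lambda^{-1}\le1-1/K$.
The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $k$ or on the parameters.

\subsection{A class of estimators}

Our improvements have the form
\begin{equation}\label{class}
\hat\beta_D=\LS+D^\top Z,
\end{equation}
where $D=D(U,S)$ is a square integrable $p\times k$ matrix satisfying $D(aO_1UO_2,a^2S)=a^{-1}O_1D(U,S)O_2$ for $a>0$ and orthogonal $O_1,O_2$.
By this equivariance, the following reduction is made in all calculations up to the end of Section \ref{sec:above}: $\sigma=1$, and $\Xi$ has diagonal entries $x_i=\lambda_i^{1/2}$ and zeros elsewhere.
We set $\lambda_a=0$ for $k<a\le p$.
For $i\le k$ and $a\le p$, define
$$
b_i=(q-2)E[(W^{-1})_{ii}],\qquad M_i=\frac{E[D_{ii}]}{x_i},\qquad H_a=E[(2DU^++DD^\top)_{aa}].
$$

Two standard facts will be used.
First, let $v$ be a unit vector and let $P$ project onto the orthogonal complement of the columns of $U(I-vv^\top)$.
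Then $P$ has rank $q$, it is independent of $Uv$, and
\begin{equation}\label{resid}
(U^+)^\top v=\frac{PUv}{\|PUv\|^2},\qquad v^\top W^{-1}v=\frac1{\|PUv\|^2}.
\end{equation}
Second, if $u\sim N_q(\mu,I_q)$ and $N$ is Poisson with mean $\|\mu\|^2/2$, then
\begin{equation}\label{poisson}
\begin{gathered}
E\frac{u}{\|u\|^2}=\mu E\frac1{q+2N},\qquad E\frac1{\|u\|^2}=E\frac1{q-2+2N},\\
E\frac{\mu^\top u}{\|u\|^2}=1-E\frac{q-2}{\|u\|^2};
\end{gathered}
\end{equation}
see Sections 2.3 and 3 of Tsukuma (2018).
It follows that any $p'\times k'$ matrix $V$ with independent normal entries of unit variance and arbitrary means satisfies
\begin{equation}\label{inv}
E[(V^\top V)^{-1}]\le I/(p'-k'-1)\qquad(p'\ge k'+2).
\end{equation}

\begin{lem}\label{lem:risk}
The $i$-th coordinate of $\Bias(\hat\beta_D)$ is $-(b_i-\lambda_iM_i)\beta_i$, and
$$
\MSE(\hat\beta_D)-\MSE(\LS)=\tau^2\sum_{a=1}^pH_a+\sum_{i=1}^k\lambda_i(H_i-2M_i)\beta_i^2 .
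$$
Moreover, $1/\ell\le(q-2)/(p+\lambda_i)\le b_i\le1$.
\end{lem}

\begin{proof}
The law of $U$ is preserved by changing the signs of row $i$ and column $i$ together, or the sign of a row $a>k$.
Hence the expectations of $U^+$, $D$, $DU^+$ and $DD^\top$ are diagonal.
By \eqref{resid} and \eqref{poisson}, $E[(U^+\Xi)_{ii}]=1-b_i$, which gives the bias.
With $A=U^++D^\top$,
$$
\MSE(\hat\beta_D)=\tau^2E\|A\|_F^2+E\|A\Xi\beta\|^2-2\beta^\top E[A]\Xi\beta+\|\beta\|^2,
$$
and we subtract the same expression for $D=0$.
The bounds on $b_i$ follow from \eqref{inv}, from $(W^{-1})_{ii}\ge1/W_{ii}$ and from Jensen's inequality.
\end{proof}

We call $D$ {\it favorable} if, for all $\Lambda$, $i$ and $a$,
$$
0<\lambda_iM_i\le b_i,\qquad H_a<0 .
$$
In that case $\hat\beta_D$ is a strict simultaneous improvement.
Since $M_i$ is linear and $H_a$ is convex in $D$, a convex combination of favorable matrices is favorable.

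\subsection{Some useful lemmas}

\begin{lem}\label{lem:tilt}
Let $0<R\le I_k$ and $\Gamma=R^{-1}-I$.
Under $E^*$, let $U$ have mean $\Xi R$ and independent normal rows with covariance $R$.
Then, for any $\Xi$ and any integrable $\Phi$,
$$
E[e^{-\tr(\Gamma W)/2}\Phi(U)]=(\det R)^{p/2}e^{-\tr\{(I-R)\Lambda\}/2}E^*[\Phi(U)].
$$
\end{lem}

\begin{proof}
Complete the square in the density of each row.
\end{proof}

\begin{lem}\label{lem:rot}
Let $\Phi=\Phi(W,S)$ be a $k\times k$ matrix with $E\|U\Phi\|^2<\infty$, and put $\nu_i^2=\sum_{a>k}U_{ai}^2\sim\chi^2_{p-k}$.
Then
$$
|E[(U\Phi)_{ii}]|\le\frac{x_i}{p-k}E[\nu_i\|U\Phi\|].
$$
\end{lem}

\begin{proof}
For orthogonal $O$ we have $E_{O\Xi}[U\Phi]=OE_\Xi[U\Phi]$.
Take $O$ to be a rotation in the plane $(i,a)$ with $a>k$, and differentiate the $(a,i)$ entry at angle zero.
This gives $E[(U\Phi)_{ii}]=x_iE[U_{ai}(U\Phi)_{ai}]$.
Now average over $a>k$ and use the Cauchy--Schwarz inequality.
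\end{proof}

\begin{lem}\label{lem:order}
Under \eqref{regime}, if $\max_i\lambda_i\le Kk$, then $\MSE(\LS)\le C(\tau^2+\|\beta\|^2)$.
\end{lem}

\begin{proof}
By \eqref{inv}, $E\|U^+\|_F^2\le C$.
By the sign symmetry used above, it remains to bound $E\|U^+\xi\|^2$ for the $i$-th column $\xi$ of $\Xi$.
Let $\xi+e$ be the $i$-th column of $U$ and let $V$ consist of the other columns.
If $y$ is the $i$-th coordinate of $U^+\xi$, the other coordinates form the vector $(1-y)V^+\xi-yV^+e$.
Given $V$, \eqref{resid} shows that $y$ is independent of $V^+e$ and that $E[y^2\mid V]\le\lambda_i/(q-2)\le C$.
Also $E\|V^+e\|^2=E\|V^+\|_F^2\le C$.
Finally, row $i$ and the last $p-k$ rows of $V$ are exchangeable, so $E\|V^+\xi\|^2\le\lambda_iE\|V^+\|_F^2/q\le C$.
\end{proof}

\section{Simultaneous reduction in finite samples}\label{sec:exact}

The estimator of this section shrinks $\LS$ along directions $v$ for which $Uv$ is very small, and it expands $\LS$ slightly in the remaining directions.
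For $0<\eta<1/2$ and a unit vector $v\in\mathbb R^k$, put
$$
\kappa=\frac{\eta}{100p^2},\qquad R=\kappa^2vv^\top+(1-\eta)(I-vv^\top),\qquad\Gamma=R^{-1}-I .
$$
For $y\ge0$, let $T(y,S)=(m-2)S^{-1}(1-y/S)_+^{m/2-2}$.
Direct integration, with the bound $(1-y/S)_+^{m-4}\le(1-y/S)_+^{m/2-3}$ for the second moment, gives
\begin{equation}\label{T}
E[T(y,S)]=e^{-y/2},\qquad E[T(y,S)^2]\le\frac{m-2}{m-4}e^{-y/2}\le2e^{-y/2}.
\end{equation}
With $dv$ the uniform probability on the unit sphere, define
\begin{equation}\label{D0}
D_0=\int_0^{1/2}\!\!\int\kappa^2\,T\bigl(\tr(\Gamma W),S\bigr)\,U(\kappa I-vv^\top)\,dv\,d\eta .
\end{equation}
This matrix belongs to the class \eqref{class}.

Put $\vartheta=1-\eta-\kappa^2\in(0,1)$, and let $\langle\cdot\rangle$ denote integration over $(\eta,v)$ with respect to the finite measure
\begin{multline*}
\kappa^2(\det R)^{p/2}e^{-\tr\{(I-R)\Lambda\}/2}\,dv\,d\eta\\
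=\kappa^{p+2}(1-\eta)^{p(k-1)/2}e^{-(\eta\tr\Lambda+\vartheta v^\top\Lambda v)/2}\,dv\,d\eta .
\end{multline*}
Define also
$$
\epsilon_\Lambda=\ell^{-16p}e^{-\tr\Lambda/(2k)} .
$$

\begin{lem}\label{lem:measure}
The following inequalities hold.
\begin{enumerate}
\item[\rm(i)] $\langle\kappa^{j+1}\rangle\le\langle\kappa^j\rangle/(5p\ell)$ for $j=0,1$.
\item[\rm(ii)] $\langle\kappa(1-v_i^2)\rangle\ge\langle\kappa\rangle/\ell$ for every $i$.
\item[\rm(iii)] $4p\ell\,\epsilon_\Lambda\le\langle\kappa\rangle\le\langle1\rangle\le1/\ell$.
\end{enumerate}
\end{lem}

\begin{proof}
Write the marginal density of $\eta$ as $\kappa^{p+2}\omega(\eta)$.
Let $E_\eta$ refer to the conditional law of $v$, whose density is proportional to $e^{-\vartheta v^\top\Lambda v/2}$.

(i) This density decreases in $v^\top\Lambda v$, so $E_\eta[v^\top\Lambda v]\le\tr\Lambda/k\le\tr\Lambda/2$.
Since $|d\vartheta/d\eta|\le3/2$, we get
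\begin{equation}\label{omega}
(\log\omega)'\le-\tfrac12\tr\Lambda+\tfrac34E_\eta[v^\top\Lambda v]\le-\tfrac18\tr\Lambda .
\end{equation}
Integration by parts then yields $\tr\Lambda\,\langle\eta^{j+1}\rangle\le8(p+3+j)\langle\eta^j\rangle$.
Adding $p\langle\eta^{j+1}\rangle\le(p/2)\langle\eta^j\rangle$ and using $p\ge4$, we obtain $\ell\langle\eta^{j+1}\rangle\le17p\langle\eta^j\rangle$, which implies (i).

(ii) Choose $j\ne i$.
The operator $v_i\partial_j-v_j\partial_i$ is tangent to the sphere.
Applying it to $v_iv_je^{-\vartheta v^\top\Lambda v/2}$ and integrating gives
$$
E_\eta[v_i^2-v_j^2]=\vartheta(\lambda_j-\lambda_i)E_\eta[v_i^2v_j^2]\le\lambda_jE_\eta[v_j^2].
$$
Hence $E_\eta[v_i^2]\le(1+\lambda_j)E_\eta[1-v_i^2]$, so that $E_\eta[1-v_i^2]\ge1/(2+\lambda_j)\ge1/\ell$.

(iii) By \eqref{omega}, $\omega(\eta)\le e^{-\eta\tr\Lambda/8}$, and so $\langle1\rangle\le(p/2+8)/(100p^2\ell)\le1/\ell$.
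For $\eta\le\ell^{-2}$, Jensen's inequality gives $\omega(\eta)\ge e^{-\tr\Lambda/(2k)}/4$.
Since $100p^2\le\ell^6$ and $4(p+4)\le\ell^3$, integration over this range gives $\langle\kappa\rangle\ge\ell^{-8p-29}e^{-\tr\Lambda/(2k)}\ge\ell^3\epsilon_\Lambda$.
\end{proof}

\begin{thm}\label{thm:exact}
Assume that $k\ge2$ and $p\ge k+2$.
Then $\hat\beta_{D_0}$ is a strict simultaneous improvement.
More precisely, for all $\Lambda$, $i$ and $a$, the matrix $D_0$ satisfies
$$
M_i\ge\epsilon_\Lambda,\qquad\lambda_iM_i\le b_i/2,\qquad H_a\le-\epsilon_\Lambda .
$$
\end{thm}

\begin{proof}
By \eqref{T} and Lemma \ref{lem:tilt}, $E[D_0]=\Xi\langle R(\kappa I-vv^\top)\rangle$.
Thus
$$
\tfrac12\langle\kappa(1-v_i^2)\rangle-\langle\kappa^2\rangle\le M_i\le\langle\kappa\rangle .
$$
Lemma \ref{lem:measure} gives $M_i\ge\langle\kappa\rangle/(4\ell)\ge\epsilon_\Lambda$ and $\lambda_iM_i\le\langle1\rangle/(5p)\le b_i/2$.

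We turn to $H_a$.
Let $e_a$ be the $a$-th coordinate vector.
In the same way as above,
\begin{equation}\label{cross}
E[(D_0U^+)_{aa}]\le\langle\kappa\rangle-\bigl\langle E^*[(e_a^\top Uv)(v^\top U^+e_a)]\bigr\rangle .
\end{equation}
Under $E^*$, the vector $Uv/\kappa$ is $N_p(\mu,I)$ with $\mu=\kappa\Xi v$, and it is independent of the projection $P$ in \eqref{resid}.
Put $u=PUv/\kappa$.
Given $P$, the expectation of $(e_a^\top Uv)(v^\top U^+e_a)$ is
$$
E^*\Bigl[\frac{u_a^2}{\|u\|^2}\Bigm|P\Bigr]+e_a^\top(I-P)\mu\;E^*\Bigl[\frac{u_a}{\|u\|^2}\Bigm|P\Bigr].
$$
The first integrand is even in $u$.
Symmetrizing the density and using $\cosh\ge1$ shows that the first term is at least $e^{-\|\mu\|^2/2}P_{aa}/q$.
By \eqref{poisson}, the second term is at least $-\|\mu\|^2/q$.
Their sum is therefore at least $(P_{aa}-\frac32\kappa^2\ell)/q$.

To bound $P_{aa}$, express $(1-\eta)^{-1/2}U(I-vv^\top)$ in an orthonormal basis of $v^\perp$.
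Let $g^\top$ be row $a$ of the resulting $p\times(k-1)$ matrix, and let $V$ consist of its other rows.
Then $P_{aa}=\{1+g^\top(V^\top V)^{-1}g\}^{-1}$.
By independence, \eqref{inv} and Jensen's inequality,
$$
E^*[P_{aa}]\ge1/(1+E^*\|g\|^2)\ge1/\ell .
$$

Finally, the measure $dv\,d\eta$ has mass less than one and $\|\kappa I-vv^\top\|\le1$.
Hence the Cauchy--Schwarz inequality and \eqref{T} give
$$
E[(D_0D_0^\top)_{aa}]\le2\bigl\langle\kappa^2E^*\|U^\top e_a\|^2\bigr\rangle\le2\ell\langle\kappa^2\rangle .
$$
Combining these bounds with \eqref{cross} and Lemma \ref{lem:measure}, we obtain
$$
H_a\le2\langle\kappa\rangle-\frac{2\langle1\rangle}{q\ell}+3\ell\langle\kappa^2\rangle
\le\frac{\langle1\rangle}{\ell}\Bigl(\frac2{5p}+\frac3{25p^2}-\frac2p\Bigr)\le-\frac{\langle1\rangle}{p\ell}\le-\epsilon_\Lambda . \qedhere
$$
\end{proof}

\section{Reduction by a constant factor above the threshold}\label{sec:above}

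We now add to $\LS$ a combination of ridge estimators, which is switched on only when the spectrum of $W$ looks suitable.
The cost of switching it on wrongly will be smaller than the margin $\epsilon_\Lambda$ supplied by Theorem \ref{thm:exact}.

\subsection{Preliminaries}

Fix $K>1$.
Let $\mathcal P_K$ be the compact set of probability measures $\mu$ on $[1/K,K]$ with $\int l^{-1}\mu(dl)\ge1+1/K$.
The empirical spectral measure of $\Lambda/k$ lies in $\mathcal P_K$ exactly when $\Lambda\in\mathcal L_K^+$.
In this subsection $\mu\in\mathcal P_K$ is fixed, and constants may depend on it.
For $z>0$, define
$$
G(z)=\int\frac{\mu(dl)}{l+z},\qquad\psi(z)=z\{1-G(z)\}-\varpi,\qquad t(z)=\{1-G(z)\}\psi(z).
$$
Since $G(0+)>1$, the equation $G(z_*)=1$ has a {\it positive} root $z_*$.
This is the only place where the threshold enters.
On $[z_*,\infty)$ the function $\psi$ increases from $-\varpi$ to $\infty$.
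Let $z_0$ be its zero there.
Then $t$ is an increasing bijection from $(z_0,\infty)$ onto $(0,\infty)$.
With $d=G/(1-G)$, we have on this interval
\begin{equation}\label{ident}
t(1+d)=\psi,\qquad1+d+\varpi/t=z/\psi .
\end{equation}
A subscript $j$ on $t$, $\psi$ or $d$ means evaluation at $z_j$.

\begin{lem}\label{lem:sep}
There exist $z_1,\ldots,z_J>z_0$, real $c_1,\ldots,c_J$ and $c_0>0$ such that $\sum_jc_j/t_j=0$ and, for all $l\ge0$,
$$
\sum_j\frac{c_j}{l+z_j}\ge\frac{c_0}{1+l},\qquad\sum_j\frac{z_j}{\psi_j}\frac{c_j}{l+z_j}\le-\frac{c_0}{1+l}.
$$
\end{lem}

\begin{proof}
Consider the linear space of all pairs
$$
\Bigl(\sum_jc_j\frac{1+l}{l+z_j},\ -\sum_jc_j\frac{z_j}{\psi_j}\frac{1+l}{l+z_j}\Bigr)\quad\text{with }\sum_j\frac{c_j}{t_j}=0,
$$
regarded as continuous functions of $l\in[0,\infty]$.
Suppose that it contains no pair of strictly positive functions.
By the Hahn--Banach and Riesz theorems, it is annihilated by a pair $(\pi_1,\pi_2)$ of finite nonnegative measures on $[0,\infty]$, not both zero.

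Put $g_s(z)=\int(1+l)(l+z)^{-1}\pi_s(dl)$ for $s=1,2$.
Taking $J=2$ and $(c_1,c_2)=(t_1,-t_2)$ shows that
$$
t\,(g_1-zg_2/\psi)=(1-G)(\psi g_1-zg_2)
$$
is constant on $(z_0,\infty)$.
The right side is analytic on $(0,\infty)$ and vanishes at $z_*$.
Hence $\psi g_1=zg_2$ on $(0,\infty)$.
At $z_*$ this reads $-\varpi g_1(z_*)=z_*g_2(z_*)$, which forces $\pi_1=\pi_2=0$.
This contradiction proves the lemma.
\end{proof}

Fix such $z_j$ and $c_j$.
With $\hat\sigma^2=S/m$, put
$$
Q_j=(W+k\hat\sigma^2t_jI_k)^{-1},\qquad\tilde Q_j=(UU^\top+k\hat\sigma^2t_jI_p)^{-1},
$$
$$
s_0=\frac{\tr W}{k^2\hat\sigma^2},\qquad s_j=\hat\sigma^2\tr Q_j,\qquad K'=(\sqrt K+\sqrt{1+\varpi}+2)^2 .
$$
For a small $\rho>0$, choose a smooth function $\chi(s_0,\ldots,s_J)$ with values in $[0,1]$ and the following two properties.
It equals one if $0\le s_0\le K'$ and $|s_j-d_j|\le\rho/2$ for all $j\ge1$.
It vanishes unless $s_0<2K'$ and $|s_j-d_j|<\rho$ for all $j\ge1$.
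For a small $\theta>0$, define
\begin{equation}\label{Dmu}
w=\chi^{\lceil k^{5/4}\rceil}\min\Bigl\{1,\frac{K'k\hat\sigma^2}{\|W\|}\Bigr\},\qquad D_\mu=\theta w\sum_jc_jUQ_j .
\end{equation}
Finally, let $\mathcal B=\{s_0\le2K'\}$ and $\zeta=e^{-k^{6/5}}\Pr(\mathcal B)^{1/2}$.

The next lemma uses the integration by parts of Stein (1981) in the manner usual for resolvents (see Pastur and Shcherbina (2011)).
Its point is that the errors are relative to $E[w]$ and uniform over {\it all} $\Lambda$.

\begin{lem}\label{lem:stein}
For each small $\rho$ and all sufficiently large $k$, uniformly in $\Lambda>0$, $i$ and $a$,
\begin{align*}
\frac{E[w(UQ_j)_{ii}]}{x_i}&=\frac{\{1+O(\rho)\}E[w]}{\lambda_i+kz_j}+O(\zeta),\\
E[w(\tilde Q_j)_{aa}]&=\frac{z_j}{\psi_j}\,\frac{\{1+O(\rho)\}E[w]}{\lambda_a+kz_j}+O(\zeta).
\end{align*}
The implied constants do not depend on $\rho$.
\end{lem}

\begin{proof}
We drop the subscript $j$.
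Put $\hat t=k\hat\sigma^2t$, $\varphi=\tr Q$ and $\tilde\varphi=\tr\tilde Q=\varphi+(p-k)/\hat t$.
Note that $\|\tilde Q\|\le1/\hat t$ and $\|UQ\|\le\hat t^{-1/2}$.

The event $|\hat\sigma^2-1|>\rho$ has probability at most $2e^{-m\rho^2/8}$, and $m\ge k^2$.
Since $w\le1_{\mathcal B}$, H\"older's inequality shows that this event contributes $O(\zeta)$ to $E[w]$ and to both left sides; for the first left side we apply Lemma \ref{lem:rot} beforehand.
From now on, all integrands carry the indicator of $|\hat\sigma^2-1|\le\rho$.
Where $w>0$, \eqref{ident} then gives
\begin{equation}\label{support}
\hat t(1+\varphi)=k\psi\{1+O(\rho)\},\qquad1+\tilde\varphi=(z/\psi)\{1+O(\rho)\}.
\end{equation}

For fixed $S$, the weight $w$ is Lipschitz in $U$ and depends only on the eigenvalues of $W$.
So its gradient is $2U\Omega$ almost everywhere, with $\Omega=\Omega(W,S)$ symmetric and commuting with $W$.
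The derivatives of $s_0,\ldots,s_J$ with respect to $W$ have norm $O(k^{-2})$.
The logarithmic derivative of the minimum in \eqref{Dmu} has norm $O(k^{-1})$.
Also $\chi^{L-1}\le2\chi^L+2^{1-L}$ for $L=\lceil k^{5/4}\rceil$.
Consequently $\|\Omega\|\le\bar w$, where
$$
\bar w=C_\rho k^{-3/4}w+e^{-k^{5/4}/2}1_{\mathcal B}.
$$
The matrix $\Omega'$ that corresponds to $w'=w/(1+\tilde\varphi)$ likewise has norm $O(\bar w)$.

Let $X_i=E[w(UQ)_{ii}]/x_i$ and $Y_a=E[w\tilde Q_{aa}]$.
We have $UQ=\tilde QU$ and
$$
\sum_a\frac{\partial\tilde Q_{ia}}{\partial U_{ai}}=-\tilde\varphi(UQ)_{ii}-(UQ^2)_{ii}.
$$
Stein's identity applied to $w'\sum_a\tilde Q_{ia}(U-\Xi)_{ai}$ therefore gives
\begin{equation}\label{first}
X_i=E[w'\tilde Q_{ii}]+x_i^{-1}E[(UQ\Psi)_{ii}],\qquad\Psi=2\Omega'-w'Q,
\end{equation}
and $\|\Psi\|=O(\bar w)$.
We bound the last term of \eqref{first} in two cases.
If $\lambda_i\ge k$, the inequality $UQ^2U^\top\le\tilde Q$ gives
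$$
x_i^{-1}|(UQ\Psi)_{ii}|\le x_i^{-1}\|\Psi\|\tilde Q_{ii}^{1/2}\le\|\Psi\|(\tilde Q_{ii}+1/\lambda_i).
$$
If $\lambda_i<k$, Lemma \ref{lem:rot} bounds the term by $Ck^{-3/2}E[\nu_i\bar w]$.
Splitting at $\nu_i=k^{5/8}$ and using the tail of $\chi^2_{p-k}$, we see that this is at most $C_\rho k^{-13/8}E[w]+O(\zeta)$.
In both cases, \eqref{support} and the positivity of $\tilde Q_{ii}$ yield
\begin{equation}\label{XY}
X_i=\frac\psi z\{1+O(\rho)\}Y_i+\frac{o(1)E[w]}{k+\lambda_i}+O(\zeta).
\end{equation}

Next, $1-\hat t\tilde Q_{aa}=\sum_bU_{ab}(UQ)_{ab}$ and
$$
\sum_b\frac{\partial(UQ)_{ab}}{\partial U_{ab}}=\varphi\hat t\tilde Q_{aa}-(UQ^2U^\top)_{aa}.
$$
A second application of Stein's identity gives
$$
E[w]=\lambda_aX_a+E[w\hat t(1+\varphi)\tilde Q_{aa}]+E\bigl[\{UQ(2\Omega-wQ)U^\top\}_{aa}\bigr],
$$
where the first term on the right is absent for $a>k$.
The last term is $O(E[\bar w])$, because $\Omega$ commutes with $W$ and $\|WQ\|\le1$.
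Substituting \eqref{support} and \eqref{XY}, we find
$$
\{1+o(1)\}E[w]=\frac\psi z(\lambda_a+kz)\{1+O(\rho)\}Y_a+O\bigl((1+\lambda_a)\zeta\bigr).
$$
This is the second assertion, and the first follows from \eqref{XY}.
\end{proof}

\begin{lem}\label{lem:block}
There are $\rho,\theta,c>0$ such that, for all large $k$, the matrix $(D_0+D_\mu)/2$ is favorable and satisfies, for every $\Lambda$,
$$
M_i\ge\frac{cE[w]}{k+\lambda_i},\qquad H_a\le-\frac{cE[w]}{k+\lambda_a}.
$$
\end{lem}

\begin{proof}
Put $f(y)=\sum_jc_j/(y+k\hat\sigma^2t_j)$.
Since $f(0)=0$, we have $D_\mu U^+=\theta wf(UU^\top)$.
Also $D_\mu D_\mu^\top=\theta^2w^2UU^\top f(UU^\top)^2\le C\theta^2w\tilde Q_1$.
For a small enough $\rho$, Lemmas \ref{lem:sep} and \ref{lem:stein} show that $D_\mu$ satisfies
$$
\frac{\theta c_0E[w]}{2(k+\lambda_i)}-C\zeta\le M_i\le\frac{C\theta E[w]}{k+\lambda_i}+C\zeta,\qquad
H_a\le\frac{(C\theta^2-\theta c_0)E[w]}{k+\lambda_a}+C\zeta .
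$$
By the Poisson representation of $W_{ii}$ and $p\ge4$, we have $E[1/W_{ii}]\le1/\lambda_i$.
Thus $E[w]\le\min(1,K'k/\lambda_i)\le Cb_i$.
We may therefore choose $\theta$ so that $C\theta^2\le\theta c_0/2$ and $\lambda_iM_i\le b_i/2+C\lambda_i\zeta$.

It remains to show that $\zeta=o(\epsilon_\Lambda)$ uniformly in $\Lambda$.
If $\tr\Lambda\le10K'k^2$, this holds because $\log(1/\epsilon_\Lambda)=O(k\log k)$.
Otherwise, Markov's inequality and $m\ge k^2$ give
$$
\Pr(\mathcal B)\le E\exp\Bigl(\frac{k^2\hat\sigma^2}4-\frac{\tr W}{8K'}\Bigr)\le\exp\Bigl(\frac{k^2}2-\frac{\tr\Lambda}{10K'}\Bigr)\le\exp\Bigl(-\frac{\tr\Lambda}{20K'}\Bigr),
$$
and the last expression is at most $\epsilon_\Lambda^2$ for large $k$.

In particular, $\lambda_i\zeta=o(1/\ell)=o(b_i)$.
Averaging the bounds for $D_\mu$ with those of Theorem \ref{thm:exact} absorbs every term containing $\zeta$.
\end{proof}

\subsection{Main result}

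\begin{thm}\label{thm:above}
Under \eqref{regime}, there is a sequence of estimators $\hat\beta_k$ of the form \eqref{class} with the following properties.
\begin{enumerate}
\item[\rm(i)] Each $\hat\beta_k$ is a strict simultaneous improvement on the whole parameter space.
\item[\rm(ii)] For every $K>1$ there are $c>0$ and $k_0$ such that, for $k\ge k_0$, $\Lambda\in\mathcal L_K^+$ and all $\beta$, $\sigma$ and $\tau$,
$$
\|\Bias(\hat\beta_k)\|\le(1-c)\|\Bias(\LS)\|,\qquad\MSE(\hat\beta_k)\le(1-c)\MSE(\LS).
$$
\end{enumerate}
\end{thm}

\begin{proof}
Fix $\mu\in\mathcal P_K$, and let the spectral measures of $\Lambda/k$ converge to $\mu$ within $\mathcal P_K$.
Theorem 1.1 of Dozier and Silverstein (2007) gives the limiting spectral distribution of $W/p$.
In our normalization it states that, for $t>0$, $\tr(W+ktI)^{-1}$ converges in probability to a number $d>0$ with
$$
d=(1+d)G(z),\qquad z=(1+d)\{(1+d)t+\varpi\}.
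$$
These equations imply $G(z)<1$, $\psi(z)=(1+d)t>0$ and $t(z)=t$.
For $t=t_j$ they therefore give $z=z_j$ and $d=d_j$.
Moreover, $\hat\sigma^2\to1$, and $\|U\|\le\sqrt{Kk}+\sqrt p+\sqrt k+o_P(\sqrt k)$.
Hence $\Pr(w=1)\to1$.
As the sequence was arbitrary, $\mu$ has a neighborhood in $\mathcal P_K$ on which $E[w]\ge1/2$ for all large $k$.

For each integer $K\ge2$, cover $\mathcal P_K$ by finitely many such neighborhoods.
List all the corresponding matrices $(D_0+D_\mu)/2$ as $D^{(1)},D^{(2)},\ldots$.
Choose $k_s\ge s$ so that Lemma \ref{lem:block} applies to $D^{(s)}$ for $k\ge k_s$, and replace $D^{(s)}$ by $D_0$ for $k<k_s$.
Then $D=\sum_s2^{-s}D^{(s)}$ is, for each $k$, a finite convex combination of favorable matrices.
This proves (i) with $\hat\beta_k=\hat\beta_D$.

For (ii), we may take $K$ to be an integer.
If $\Lambda\in\mathcal L_K^+$ and $k$ is large, then $E[w]\ge1/2$ for one of finitely many fixed indices $s$.
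So $D$ satisfies $M_i\ge c/k$ and $H_a\le-c/k$.
Since $\lambda_i\ge k/K$ and $b_i\le1$, Lemma \ref{lem:risk} gives the bound on the bias.
It also shows that the MSE is reduced by at least $c(\tau^2+\|\beta\|^2)$, and Lemma \ref{lem:order} completes the proof.
\end{proof}

\section{Impossibility below the threshold}\label{sec:below}

The converse rests on comparing $\Lambda$ with the random matrix $\Lambda_g=\Lambda-gg^\top$, where $g\sim N_k(0,I_k)$.
This matrix is positive definite exactly when $\Upsilon=g^\top\Lambda^{-1}g$ is less than one, and $E[\Upsilon]=\tr\Lambda^{-1}$.

\subsection{Preliminaries}

Let $E_{p,\Lambda}$ denote expectation under the noncentral Wishart law of $W$ with $\sigma=1$, and let $E_g$ denote expectation over $g$.
The first lemma shows that subtracting $gg^\top$ nearly amounts to losing one degree of freedom.
It is related to the absolute continuity relations for Wishart processes in Donati-Martin et al.\ (2004), but we give a direct proof.

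\begin{lem}\label{lem:df}
For measurable $h$ with $0\le h\le1$,
$$
\bigl|E_{p-1,\Lambda}[h]-E_g\bigl[1\{\Upsilon<1\}E_{p,\Lambda_g}[h]\bigr]\bigr|\le\Pr(\Upsilon\ge1).
$$
\end{lem}

\begin{proof}
Let $X$ be a $k\times k$ matrix with $\det X>0$, and let $N$ have independent $N(0,1)$ entries.
We first show that
\begin{equation}\label{sign}
E[\sgn\det(X+N)]=\Pr\{g^\top(X^\top X)^{-1}g<1\}.
\end{equation}
Let $\phi_u$ be the density of $N_k(0,uI)$, and put $\Psi_u(A)=\det A\int_{\|x\|<1}\phi_u(Ax)\,dx$.
Then $|\Psi_u|\le1$, and $\Psi_u(A)\to\sgn\det A$ as $u\downarrow0$.
Fix $x\ne0$ and put $v=x/\|x\|$.
In an orthonormal basis containing $v$, the determinant is linear in each of the independent columns of $X+N$, and
$$
E[(X+N)v\;\phi_u((X+N)x)]=\frac u{u+\|x\|^2}\,\phi_{u+\|x\|^2}(Xx)\,Xv .
$$
The substitution $y=x/(u+\|x\|^2)^{1/2}$ has Jacobian $u(u+\|x\|^2)^{-k/2-1}$.
Hence
$$
E[\Psi_u(X+N)]=\det X\int_{\|y\|^2<1/(1+u)}\phi_1(Xy)\,dy .
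$$
Letting $u\downarrow0$ gives \eqref{sign}, since $XX^\top$ and $X^\top X$ have the same eigenvalues.

Now take $X=\Lambda^{1/2}$.
Let $W'$ be the Gram matrix of $X+N$ with $p-1-k$ independent standard normal rows appended, and put $\varsigma=\sgn\det(X+N)$.
We claim that
\begin{equation}\label{signed}
E[\varsigma\,h(W')]=E_g\bigl[1\{\Upsilon<1\}E_{p,\Lambda_g}[h]\bigr].
\end{equation}
Take $h(W)=e^{-\tr(\Gamma W)/2}$ with $\Gamma\ge0$, and put $R=(I+\Gamma)^{-1}$.
We use Lemma \ref{lem:tilt} on both sides, together with \eqref{sign} for $XR^{1/2}$ on the left and Gaussian integration in $g$ on the right.
Each side then equals
$$
(\det R)^{(p-1)/2}e^{-\tr\{(I-R)\Lambda\}/2}\Pr(g^\top R^{-1/2}\Lambda^{-1}R^{-1/2}g<1).
$$
Uniqueness of Laplace transforms proves \eqref{signed}.
The lemma follows because $E|1-\varsigma|=\Pr(\Upsilon\ge1)$ by \eqref{sign}.
\end{proof}

\begin{lem}\label{lem:convex}
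Under \eqref{regime}, $(E_{p,\Lambda}[h])^2\le CE_{p-1,\Lambda}[h]$ for all $\Lambda$ and all $0\le h\le1$.
\end{lem}

\begin{proof}
By Theorem 10.3.2 of Muirhead (1982), the density of $W$ is
$$
f_p(W)=\frac{(\det W)^{(p-k-1)/2}e^{-\tr(W+\Lambda)/2}}{2^{pk/2}\Gamma_k(p/2)}\,{}_0F_1(p/2;\Lambda W/4).
$$
Each term in the zonal series of ${}_0F_1(a;\Lambda W/4)$ is a nonnegative number divided by a product of factors $a+\text{const}$, which are positive for $a\ge k/2$.
The sum is therefore log-convex in $a\ge k/2$.
Hence $f_p^2\le C_{p,k}f_{p-1}f_{p+1}$, where
$$
C_{p,k}=\frac{\Gamma_k(\frac{p-1}2)\Gamma_k(\frac{p+1}2)}{\Gamma_k(\frac p2)^2}=\frac{\Gamma(\frac{p+1}2)\Gamma(\frac{p-k}2)}{\Gamma(\frac p2)\Gamma(\frac{p-k+1}2)}=O(1).
$$
The Cauchy--Schwarz inequality gives the result.
\end{proof}

\subsection{Main result and an example}

Write $\Ave$ for the average over the designs $O_1\Xi O_2$, where $O_1$ and $O_2$ are independent uniformly distributed orthogonal matrices.
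The estimator in the next theorem may be any function of the data.

\begin{thm}\label{thm:below}
Assume \eqref{regime} and let $K>1$.
There are $c>0$ and $k_0$ such that, for $k\ge k_0$, every simultaneous improvement $\hat\beta$ satisfies
\begin{equation}\label{conv1}
\Ave E_{\beta=0}\|\hat\beta-\LS\|^2\le e^{-ck}\tau^2/\sigma^2
\end{equation}
whenever $\Lambda\in\mathcal L_K^-$.
If $\hat\beta=A(U,S)Z$, then for every $\beta$ we also have
\begin{equation}\label{conv2}
\Ave E\|\hat\beta-\LS\|^2\le e^{-ck}(\tau^2/\sigma^2+\|\beta\|^2).
\end{equation}
For estimators of the form \eqref{class}, both bounds hold without averaging.
\end{thm}

\begin{proof}
Fix $\sigma$ and $\tau$, and rescale so that both equal one.
Fix also the means of $\bar Y$ and $\bar X$.
All information in the data beyond $(Z,U)$ then acts as an independent randomization.

{\it Step 1: Linearization.}
As in the information inequality method of Hodges and Lehmann (1951), we differentiate the bias.
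Put
$$
\Delta=\hat\beta-\LS,\qquad e(\Xi)=E_{\beta=0}\|\Delta\|^2,\qquad D(U)=E_{\beta=0}[Z\Delta^\top\mid U].
$$
Bessel's inequality and the MSE condition at $\beta=0$ give
$$
E\|D\|_F^2\le e(\Xi)\le-2E[\tr(U^+D)].
$$
Write $\Bias(\LS)=-B\beta$.
The bias of $\hat\beta$ must vanish at $\beta=0$, and its derivative there is $-B+E[D]^\top\Xi$.
So $\|(B-E[D]^\top\Xi)\beta\|\le\|B\beta\|$ for every $\beta$.

Let $\bar D(U)$ be the average of $O_1^\top D(O_1UO_2)O_2^\top$ over $O_1$ and $O_2$.
By convexity, the last inequality holds for $\bar D$, and
\begin{equation}\label{basic}
E\|\bar D\|_F^2\le\Ave e\le-2E[\tr(U^+\bar D)].
\end{equation}
With \eqref{inv}, this gives $E\|\bar D\|_F^2\le4E\|U^+\|_F^2\le C$ for all $\Lambda$.

The matrix $\bar D$ is orthogonally equivariant.
Applying the reflection $2UU^+-I$, which fixes $U$, we see that $\bar D=Uf(W)$ with $f(W)=U^+\bar D$.
The function $F(\Lambda)=E_{p,\Lambda}[f]$ is smooth on the positive definite matrices, and $\|F\|\le C$.
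Define symmetric derivatives $\partial_{sl}=\partial_{ls}$ by $dF=\sum_{s,l}\partial_{sl}F\,d\Lambda_{sl}$.
Since $E[U_{al}f]=\Xi_{al}F+\partial F/\partial\Xi_{al}$, we have
$$
E[\bar D]=\Xi M(\Lambda),\qquad M_{sj}=F_{sj}+2\sum_l\partial_{sl}F_{lj}.
$$
For diagonal $\Lambda$, the matrix $M$ is diagonal and the bias inequality gives $|b_i-\lambda_iM_{ii}|\le b_i$.
By equivariance, $M(\Lambda)$ is therefore positive semidefinite for every $\Lambda>0$.

{\it Step 2: Integration over $g$.}
Let $\Lambda\in\mathcal L_K^-$.
Choose a smooth $\chi$ with values in $[0,1]$ that equals one on $[0,1-1/(2K)]$ and vanishes on $[1-1/(4K),\infty)$.
The divergence in $g$ of $F(\Lambda_g)g$ is $\tr F-g^\top(M-F)g$, evaluated at $\Lambda_g$.
Stein's identity for $\chi(\Upsilon)F(\Lambda_g)g$ thus gives
$$
-E_g[\chi(\Upsilon)\tr F(\Lambda_g)]=-E_g[\chi(\Upsilon)g^\top M(\Lambda_g)g]+2E_g[\chi'(\Upsilon)g^\top\Lambda^{-1}F(\Lambda_g)g].
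$$
The first term on the right is nonpositive.
The variable $\Upsilon$ is a weighted sum of independent $\chi_1^2$ variables, with weights at most $K/k$ and mean at most $1-1/K$.
Chernoff's bound gives $\Pr\{\Upsilon>1-1/(2K)\}\le e^{-ck}$.
By the Cauchy--Schwarz inequality, the second term is then at most $Ce^{-ck}$.

Put $h(W)=\min(1,\|\bar D\|_F^2)$.
Applying \eqref{basic} at $\Lambda_g$, we obtain
$$
E_g\bigl[1\{\Upsilon<1\}E_{p,\Lambda_g}[h]\bigr]\le Ce^{-ck}.
$$

{\it Step 3: Return to $\Lambda$.}
Lemmas \ref{lem:df} and \ref{lem:convex} now give $E_{p,\Lambda}[h]\le Ce^{-ck}$.
By \eqref{resid}, $E[(\tr W^{-1})^2]\le k^2/\{(q-2)(q-4)\}\le C$.
Since $\|\bar D\|_F\le h^{1/2}(1+\|\bar D\|_F)$, H\"older's inequality and \eqref{basic} yield
$$
\Ave e\le2E[\|\bar D\|_F\|U^+\|_F]\le C(E_{p,\Lambda}[h])^{1/4}.
$$
This proves \eqref{conv1}.
If $\hat\beta=AZ$, then $e(\Xi)=E\|A-U^+\|_F^2$ and $E\|\Delta\|^2\le(1+Kk\|\beta\|^2)e(\Xi)$, which gives \eqref{conv2}.
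For the class \eqref{class}, $e(O_1\Xi O_2)=e(\Xi)$.
\end{proof}

For $\Lambda\in\mathcal L_K^-$, the MSE of $\LS$ at $\beta=0$ is at least $c\tau^2/\sigma^2$.
Thus \eqref{conv1} shows that the MSE ratio at $\beta=0$ is, on average, exponentially close to one.
The conclusion of Theorem \ref{thm:above}(ii) therefore fails on $\mathcal L_K^-$ for every sequence of simultaneous improvements.

\begin{exm}
Let the entries of the $\gamma_i$ be drawn independently from $N(0,\sigma_\xi^2)$ and then held fixed.
Let $\varrho=\sigma_\xi^2/(\sigma_\xi^2+\sigma^2)$ be the reliability ratio of the unit means, and keep it constant under \eqref{regime}.
The extreme eigenvalues of $\Lambda/k$ converge in probability to positive limits, and
$$
\tr\Lambda^{-1}\to\frac{\sigma^2}{\sigma_\xi^2\varpi}.
$$
This limit exceeds one exactly when $\varrho<\lim k/n$.
In that case, Theorem \ref{thm:above}(ii) applies with probability tending to one.
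Suppose instead that $\varrho>\lim k/n$.
The design is uniformly oriented given its singular values.
So, for any sequence of simultaneous improvements, the MSE ratio at $\beta=0$ tends to one in probability.
\end{exm}

\section{Remarks}\label{sec:remarks}

We close with some comments on the scope of the theorems.
\begin{enumerate}
\item[(i)]
The assumption $k\ge2$ is used in both (i) and (ii) of Lemma \ref{lem:measure}, and no improvement is claimed for $k=1$.
Our estimators reduce the bias of every coordinate of $\beta$ in the eigenbasis of $\Lambda$, but the MSE comparison is for the sum over coordinates.

\item[(ii)]
Theorems \ref{thm:exact} and \ref{thm:above} use only the mean and covariance of $Z$ and its independence of $(U,S)$.
Normality of the $\delta_i$ is not needed for them.
A measurement error covariance that is known up to scale is covered by standardizing the variables and the norm.
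A completely unknown covariance matrix is not covered.

\item[(iii)]
If $\sigma^2$ is known, replication is unnecessary, since one can generate $S$ with $m=pk$ and average the estimator over $S$.
The proof of Theorem \ref{thm:below} keeps $\sigma$ and $\tau$ fixed, so knowing them does not move the threshold.
The three theorems consequently apply also to two-stage least squares with $p$ instruments, $k$ endogenous regressors and homoskedastic normal errors of known reduced-form covariance.
After orthogonalizing and standardizing the errors, that model becomes \eqref{model} with a shifted slope.

\item[(iv)]
The constant $c$ in Theorem \ref{thm:above} comes from a separation and a compactness argument, and we have not evaluated it.
The largest attainable reduction and the critical case $\tr\Lambda^{-1}\to1$ remain open.
Below the threshold, Theorem \ref{thm:below} does not exclude gains by nonlinear estimators far from $\beta=0$, or by non-equivariant estimators at exceptional orientations of the design.
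\end{enumerate}

\end{document}
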